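\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{cite}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{hypothesis}{Hypothesis}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\w}{\mathbf{w}}

\begin{document}
\title[Relaxation on an infinite horizon]{Relaxation on an infinite horizon for non-linear fractional impulsive control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A non-convex impulsive evolution system of Hilfer order $0<\mu<1$ is studied on the whole half-line. The state lies in a separable UMD space, the nonlinearity is globally Lipschitz, and a translate of the generator satisfies a resolvent estimate in the sector $|\arg z|\le\pi\mu$. No compactness of the semigroup, stability or spectral gap is assumed. Every relaxed trajectory is shown to be followed for all time, with weighted error $\epsilon e^{-\gamma t}$, by a trajectory of the original system. This requires an arbitrarily small change of the initial memory, that is, of the initial values of the internal variables of the fractional derivative. Any rate $\gamma$ can be prescribed if the impulses are uniformly separated and their Lipschitz constant is small in terms of $\gamma$ and the data. In consequence, relaxation preserves attractivity and long-run average costs on open sets of initial data. Counterexamples show that the sector cannot be narrowed when $\mu\ge1/2$, that the theorem fails for $\mu=1$, that changing the initial value alone is not enough, and that a superexponential rate is impossible in general.
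\end{abstract}
\maketitle

\section{Introduction}

Relaxation replaces a non-convex control system by one with measure-valued controls. The replacement is justified by a theorem of Filippov--Wa\.zewski type, which states that relaxed trajectories are limits of original ones; see Warga \cite{Warga}. Such theorems were obtained for evolution equations by Ahmed \cite{Ahmed}, Papageorgiou \cite{Papa} and Frankowska \cite{Frank}, and for Caputo systems by Liu \textit{et al.} \cite{Liu} and Debbouche \textit{et al.} \cite{Deb}. Raghavan and Sukavanam \cite{RS}, whose work is the starting point here, treated impulsive systems of Hilfer order with a compact semigroup.

All these results concern a bounded time interval. They do not tell whether a regime that a relaxed control maintains for ever can be maintained by an ordinary control, or whether a system that is attractive under every switching law remains so after convexification. These questions are natural for fractional models, which are chosen mainly for their long-time behaviour.

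For ordinary differential inclusions the answer was given by Ingalls \textit{et al.} \cite{ISW}. A relaxed trajectory can be approximated on $[0,\infty)$ within any positive continuous tolerance, provided that the initial state may be moved slightly, and this proviso cannot be dropped. An extension to Banach spaces, without an unbounded operator, is in \cite{ISW2}. The result is closely tied to the theorem of Sontag and Wang \cite{SW} that stability and attractivity for each input imply uniform attractivity. Its proof solves the system backwards in time. That step is unavailable for a parabolic equation and also for an equation with memory. No corresponding theorem seems to be known for fractional systems, even in finite dimensions.

Such a theorem is proved here (Theorem \ref{thm:main}), for every order $0<\mu<1$ and every type $0\le\nu\le1$. The quantity that is moved slightly is the initial memory, in the sense of the diffusive representation \cite{Staffans,Montseny,Trig}. The space is separable and UMD, the nonlinearity is globally Lipschitz with an arbitrary constant, and the impulses are separated and have a small Lipschitz constant. The generator has to satisfy, after a translation, a resolvent estimate for $|\arg z|\le\pi\mu$. The error then decays exponentially, although the memory of the system fades only algebraically. Together with the counterexamples of Theorem \ref{thm:sharp}, this gives two exact thresholds for globally Lipschitz systems without impulses in separable Hilbert spaces, within the range $0<\mu\le1$:
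\begin{enumerate}[(a)]
\item relaxation on the half-line holds for all generators of $C_0$-semigroups if and only if $\mu<1/2$;
\item it holds for all self-adjoint generators if and only if $\mu<1$.
\end{enumerate}
Thus time-fractional diffusion, on any domain and in any dimension, has a property that classical parabolic equations can lack.

The proof uses the Lyapunov--Perron method in an exponentially weighted space of $L^2$ type, as in the theory of inertial manifolds \cite{Mik,Zelik}. In that theory the exponent of the weight is placed in a large gap of the spectrum, and the conclusions can fail without a gap \cite{EKZ}. For fractional equations the method has been used near hyperbolic equilibria \cite{Cong}. The decay rates of a fractional kernel fill the whole half-line, so there is no gap in which a positive rate could be placed. The new step is to cut this continuous spectrum at the rate $\gamma$. The cut produces a Hilbert transform whose coefficient is the spectral density at $\gamma$, and this density is $O(\gamma^{-\mu})$. Its smallness takes the place of the gap.

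The paper is arranged in the following way. The original and the relaxed systems are formulated in Section 2, and the required facts are collected in Section 3. Section 4 treats the original system and contains the main estimate. The relaxation theorem is proved in Section 5, followed by its consequences for stability and optimal control. Section 6 gives an example and the counterexamples.

\section{Problem formulation}

Let $0<\mu<1$, $0\le\nu\le1$ and $\lambda=\mu+\nu-\mu\nu\in[\mu,1]$. Let $A$ generate a bounded $C_0$-semigroup on a real separable Banach space $E$, and let $\Lambda$ be a compact metric space. The original system $(P_o)$ is
\begin{equation}\label{eq:sys}
\left\{\begin{array}{l}
D^{\mu,\nu}_{0+}x(t)=Ax(t)+g(t,x(t),u(t))+m_\xi(t),\quad t>0,\ t\ne t_k,\\[2pt]
I^{1-\lambda}_{0+}x(0+)=x_0,\\[2pt]
\Delta I^{1-\lambda}_{0+}x(t_k)=\phi_k(x(t_k^-)),\quad k\ge1,
\end{array}\right.
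\end{equation}
always understood in the mild sense of Definition \ref{def:mild}. Here $I^\sigma_{0+}$ is convolution with $t^{\sigma-1}/\Gamma(\sigma)$, and $D^{\mu,\nu}_{0+}=I_{0+}^{\lambda-\mu}\frac{d}{dt}I_{0+}^{1-\lambda}$ is the Hilfer derivative \cite{Hilfer}. The times $0=t_0<t_1<\cdots$ satisfy $t_{k+1}-t_k\ge d$ for a fixed $d\in(0,1]$. There may be infinitely many impulses, finitely many or none; in the last two cases the final interval $(t_k,t_{k+1}]$ means $(t_k,\infty)$. An \emph{ordinary control} is a measurable map $u:(0,\infty)\to\Lambda$. It is a \emph{step control} if it is piecewise constant with finitely many switches on bounded intervals.

The \emph{initial memory} $\xi$ belongs to the space $\B$ of bounded continuous functions $(0,\infty)\to E$, with the supremum norm. It acts through
\begin{equation}\label{eq:m}
m_\xi(t)=c_\mu\int_0^\infty e^{-\theta t}\theta^{\mu-1}\xi(\theta)\,d\theta,\qquad c_\mu=\frac{\sin\pi\mu}{\pi},
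\end{equation}
so that $\|m_\xi(t)\|\le\|\xi\|_\B\,t^{-\mu}/\Gamma(1-\mu)$. The system of \cite{RS} is the case $\xi=0$.

The meaning of $\xi$ is the usual one \cite{Staffans,Montseny,Trig}. If the internal variables $\xi_t(\theta)$ solve $\partial_t\xi_t(\theta)=\theta(x(t)-\xi_t(\theta))$ with $\xi_0=\xi$, then for smooth $x$
\[
c_\mu\int_0^\infty\theta^{\mu-1}\bigl(x(t)-\xi_t(\theta)\bigr)d\theta=D^{\mu,0}_{0+}x(t)-m_\xi(t).
\]
Hence $m_\xi$ only records where these variables start. A bounded past of $x$ gives $\xi(\theta)=\theta\int_{-\infty}^0e^{\theta s}x(s)\,ds$, although not every element of $\B$ has this form. For $\nu>0$ the Hilfer datum $x_0$ itself acts as the memory $\theta^{1-\lambda}x_0\sin(\pi(\lambda-\mu))/\sin(\pi\mu)$. In particular, in the Caputo case $\nu=1$ the data $(x_0,\xi)$ and $(0,x_0+\xi)$ give the same trajectory, and a change of $\xi$ may also move $x(0+)$.

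A \emph{relaxed control} is a measurable map $v$ from $(0,\infty)$ to the probability measures on $\Lambda$. The relaxed system $(P_r)$ is \eqref{eq:sys} with $g(t,x,u(t))$ replaced by
\[
G(t,x)v(t)=\int_\Lambda g(t,x,\eta)\,v(t)(d\eta).
\]
An ordinary control $u$ is identified with $\delta_{u(\cdot)}$. The costs to be compared are
\[
\mathcal J_T(x,v)=\int_0^T\!\!\int_\Lambda\mathcal L(t,x(t),\eta)\,v(t)(d\eta)\,dt,\qquad
\mathcal J(x,v)=\liminf_{T\to\infty}\frac{\mathcal J_T(x,v)}{T}.
\]
For $O\subset E\times\B$, the infima of $\mathcal J$ over the original and the relaxed state-control pairs with $(x_0,\xi)\in O$ are denoted by $m_o(O)$ and $m_r(O)$.

\section{Basic definitions and key facts}

Resolvents are taken in the complexification of $E$. A hat denotes the Laplace transform, and $*$ denotes convolution on $(0,\infty)$.

\begin{hypothesis}\label{hyp:1}${}$
\begin{itemize}
\item[$H(E)$] The discrete Hilbert transform $(b_n)\mapsto\bigl(\sum_{m\ne n}b_m/(n-m)\bigr)$ is bounded on $\ell^2(\mathbb Z,E)$.
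\item[$H(A)$] The closed sector $\{|\arg z|\le\pi\mu\}\cup\{0\}$ lies in the resolvent set of $A$, and $\|(z-A)^{-1}\|\le M/(1+|z|)$ there.
\end{itemize}
\end{hypothesis}

\begin{remark}\label{rem:scope}
$H(E)$ holds in every UMD space \cite{BGM}, in particular in Hilbert spaces and in $L^r$ for $1<r<\infty$. By the resolvent identity, mild solutions do not change when $(A,g)$ is replaced by $(A-\omega,g+\omega x)$. This also defines them for an arbitrary generator. Since the Lipschitz constant of $g$ will be unrestricted, the relaxation theorem needs $H(A)$ only for a translate of $A$. In this sense $H(A)$ holds for every bounded operator and every self-adjoint generator. If $\mu<1/2$, it holds for every generator, by the Hille--Yosida estimate.
\end{remark}

Let $K=K_\mu$ and $S=S_{\mu,\nu}$ be the solution operators of \cite{Gu}. They are strongly continuous for $t>0$, with $\|K(t)\|\le Ct^{\mu-1}$, $\|S(t)\|\le Ct^{\lambda-1}$ and
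\[
\widehat K(s)=(s^\mu-A)^{-1},\qquad\widehat S(s)=s^{\mu-\lambda}(s^\mu-A)^{-1}.
\]
In particular $\|(K*m_\xi)(t)\|\le C\|\xi\|_\B$. For $\gamma\ge1$ put
\[
q_\gamma(t)=\min\{1,\gamma(t-t_k)\}^{1-\lambda}\quad\text{for }t\in(t_k,t_{k+1}],\qquad q=q_1 .
\]
Then $q\le q_\gamma\le\gamma q$. In the Caputo case both weights equal $1$.

\begin{definition}\label{def:mild}
A \emph{trajectory}, or mild solution, of $(P_r)$ is a function $x$ that is continuous on each $(t_k,t_{k+1}]$, has $qx$ bounded on bounded intervals, and satisfies
\begin{equation}\label{eq:mild}
x(t)=S(t)x_0+(K*m_\xi)(t)+\sum_{0<t_k<t}S(t-t_k)\phi_k(x(t_k))+(K*w)(t)
\end{equation}
with $w(t)=G(t,x(t))v(t)$. Trajectories of $(P_o)$ are those with $v=\delta_u$.
\end{definition}

It is convenient to write $T_\mu=K$ and $T_\lambda=S$.

\begin{lemma}\label{lem:spec}
Assume $H(A)$ and let $\sigma\in\{\mu,\lambda\}$. Then $T_\sigma(t)=\int_0^\infty e^{-\theta t}\rho_\sigma(\theta)\,d\theta$, where $\rho_\sigma$ and $A\rho_\sigma$ are smooth in operator norm on $(0,\infty)$ and
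\begin{equation}\label{eq:rho}
\|\rho_\sigma(\theta)\|\le\frac{C\theta^{\mu-\sigma}}{1+\theta^\mu},\qquad
\|\rho_\sigma'(\theta)\|\le C\theta^{-\sigma-1},\qquad
\|A\rho_\sigma(\theta)\|\le C\theta^{\mu-\sigma}.
\end{equation}
Further, $\|K(t)\|\le\kappa(t)\le Ct^{\mu-1}$ for a decreasing $\kappa\in L^1(0,\infty)$. As $t\to\infty$, $S(t)x_0+(K*m_\xi)(t)\to0$ uniformly for bounded $(x_0,\xi)$. If $A$ has compact resolvent, then $K(t)$ is compact.
\end{lemma}

\begin{proof}
The function $F(s)=s^{\mu-\sigma}(s^\mu-A)^{-1}$ is holomorphic off $(-\infty,0]$ and extends continuously to each side of the negative axis. It is $O(|s|^{\mu-\sigma})$ at zero, where $\mu-\sigma>-1$, and $O(|s|^{-\sigma})$ at infinity. Cauchy's formula on a keyhole contour gives
\[
F(s)=\int_0^\infty\frac{\rho_\sigma(\theta)}{s+\theta}\,d\theta,\qquad
\rho_\sigma(\theta)=\frac{F(\theta e^{-i\pi})-F(\theta e^{i\pi})}{2\pi i}.
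\]
Uniqueness of the Laplace transform gives the representation. The bounds \eqref{eq:rho} and the compactness follow from this formula. The resolvent identity gives $\|\rho_\mu(\theta)\|\le C\theta^\mu(1+\theta^\mu)^{-2}$, so $\kappa(t)=\int_0^\infty e^{-\theta t}\|\rho_\mu(\theta)\|d\theta$ has the stated properties. Finally $\|S(t)\|\to0$ by dominated convergence, and splitting the convolution at $t/2$ gives $\|(K*m_\xi)(t)\|\le Ct^{-\mu}\|\xi\|_\B$.
\end{proof}

For an interval $I$, let $\mathcal R(I)$ be the set of relaxed controls on $I$, with the weak$^*$ topology of $L^1(I,C(\Lambda))^*$.

\begin{lemma}\label{lem:warga}
$\mathcal R(I)$ is compact and metrizable, and step controls are dense in it. If $v^j\to v$ and $f\in L^1(I,C(\Lambda,E))$, then
\[
\int_{I'}\int_\Lambda f(s,\eta)\,\bigl(v^j(s)-v(s)\bigr)(d\eta)\,ds\to0
\]
in norm, uniformly over subintervals $I'\subset I$.
\end{lemma}

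\begin{proof}
Compactness and the density of ordinary controls are classical \cite[Chapter IV]{Warga}, and an ordinary control is locally a limit in measure of step controls. Finite sums $\sum f_ie_i$ with scalar $f_i$ and $e_i\in E$ are dense in $L^1(I,C(\Lambda,E))$. This gives convergence for each $I'$. The integrable bound on $f$ makes it uniform.
\end{proof}

\section{Original fractional impulsive systems with initial memory}

Hypothesis \ref{hyp:1} and the following one are assumed throughout this section.

\begin{hypothesis}\label{hyp:2}${}$
\begin{itemize}
\item[$H(g)$] The map $g:(0,\infty)\times E\times\Lambda\to E$ is measurable in $t$ and continuous in $(x,\eta)$, and
\[
\|g(t,x,\eta)-g(t,y,\eta)\|\le L\|x-y\|,\qquad\|g(t,0,\eta)\|\le\alpha(t),
\]
where $L>0$ and $\alpha\in L^p_{\rm loc}([0,\infty))$ for some $p>1/\mu$.
\item[$H(\phi)$] $\|\phi_k(x)-\phi_k(y)\|\le\ell\|x-y\|$ for all $k$ and all $x,y\in E$.
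\end{itemize}
\end{hypothesis}

A sequence of measurable functions $h^j:(0,T]\to E$ is called \emph{oscillatory} if $\|h^j\|\le C(\alpha+1/q)$ with $C$ independent of $j$, and $\int_0^th^j(s)\,ds\to0$ uniformly in $t$.

\begin{lemma}\label{lem:basic}${}$
\begin{enumerate}[\rm(i)]
\item If $(h^j)$ is oscillatory, then $q\,(K*h^j)\to0$ uniformly on $(0,T]$.
\item Each $(x_0,\xi,v)$ determines a unique trajectory. It depends continuously on $(x_0,\xi,v)$ in the norm $\sup_{(0,T]}q\|x\|$, for every $T$. The same holds for the dependence on $v$ when $S(\cdot)x_0+K*m_\xi$ is replaced by a fixed bounded continuous function.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\delta<d/2$. The integral over $s<t-\delta$ tends to zero uniformly, by integration by parts, since $K$ is smooth on $[\delta,T]$. For the rest,
\[
q(t)\int_{(t-\delta)_+}^t(t-s)^{\mu-1}\bigl(\alpha(s)+q(s)^{-1}\bigr)ds\le C(\delta^{\mu-1/p}+\delta^\mu).
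\]
Indeed, H\"older's inequality handles $\alpha$. Let $t\in(t_k,t_{k+1}]$. If $t-t_k>2\delta$, then $q(s)\ge q(t)/2$. Otherwise the part $s>t_k$ is bounded by a beta integral, and $q(s)\ge d/2$ on the part $s<t_k$.

(ii) The equation is solved successively on the intervals $(t_k,t_{k+1}]\cap(0,T]$. In the norm $\sup(t-t_k)^{1-\lambda}|f(t)|$, the $n$th power of the positive operator $f\mapsto CL\int_{t_k}^t(t-s)^{\mu-1}f(s)\,ds$ has norm at most $C_T^n/\Gamma(\lambda+n\mu)$. These numbers are summable. Hence Picard iteration gives a unique solution, which is Lipschitz in the free term, uniformly in $v$. If $v^j\to v$ and $x$ is the trajectory of $v$, then $G(\cdot,x)v^j-G(\cdot,x)v$ is oscillatory by Lemma \ref{lem:warga}. Continuity follows from (i) by induction on $k$.
\end{proof}

The next lemma identifies a class of corrections that can be produced by an initial memory.

\begin{lemma}\label{lem:conv}
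Let $a:(0,\infty)\to D(A)$, with $a$ and $Aa$ continuous. Suppose that $\int_0^\infty\|a\|\,d\theta\le N$ and that, whenever $|r-\theta|\le\theta/2$,
\[
\theta\|a(\theta)\|+\theta^{1-\mu}\|Aa(\theta)\|\le N,\qquad
\theta\|a(r)-a(\theta)\|\le N|r/\theta-1|^{1/4}.
\]
Then
\[
\xi(\theta)=\theta\,\mathrm{p.v.}\!\int_0^\infty\frac{a(r)}{\theta-r}\,dr
+\frac{\theta\cos(\pi\mu)\,a(\theta)-\theta^{1-\mu}Aa(\theta)}{c_\mu}
\]
belongs to $\B$, with $\|\xi\|_\B\le CN$ and $(K*m_\xi)(t)=\int_0^\infty e^{-\theta t}a(\theta)\,d\theta$.
\end{lemma}

\begin{proof}
For $0<\delta\le1/2$ put $V_\delta(\theta)=\theta\int_{|r-\theta|>\delta\theta}a(r)(\theta-r)^{-1}dr$. These functions are continuous, and $\|V_{1/2}\|\le2N$. On the symmetric region $\delta\theta<|r-\theta|\le\theta/2$, the function $a(r)$ may be replaced by $a(r)-a(\theta)$. Therefore $V_\delta$ is bounded by $CN$ and converges uniformly as $\delta\to0$. This proves the assertions on $\xi$.

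Fix $s>0$. The following identities are used:
\[
\frac{\theta^\mu}{(\theta-r)(s+\theta)}=\frac1{s+r}\Bigl(\frac{r\theta^{\mu-1}}{\theta-r}+\frac{s\theta^{\mu-1}}{s+\theta}\Bigr),
\]
\[
c_\mu\,\mathrm{p.v.}\!\int_0^\infty\frac{r\theta^{\mu-1}}{\theta-r}\,d\theta=-r^\mu\cos\pi\mu,\qquad
c_\mu\int_0^\infty\frac{s\theta^{\mu-1}}{s+\theta}\,d\theta=s^\mu .
\]
By scaling, the truncations of the last two integrals to $|r-\theta|>\delta\theta$ are bounded by $Cr^\mu$ and $s^\mu$. Fubini's theorem for fixed $\delta$, followed by dominated convergence, gives
\[
\lim_{\delta\to0}c_\mu\int_0^\infty\frac{\theta^{\mu-1}V_\delta(\theta)}{s+\theta}\,d\theta
=\int_0^\infty\frac{s^\mu-r^\mu\cos\pi\mu}{s+r}\,a(r)\,dr .
\]
Adding the other terms of $\xi$, and using that $A$ is closed,
\[
\widehat m_\xi(s)=c_\mu\int_0^\infty\frac{\theta^{\mu-1}\xi(\theta)}{s+\theta}\,d\theta=(s^\mu-A)\int_0^\infty\frac{a(\theta)}{s+\theta}\,d\theta .
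\]
It remains to apply $\widehat K(s)$ and invert the Laplace transform.
\end{proof}

Now fix $\gamma\ge1$, and put $W(t)=(1+t)e^{\gamma t}$ and $I_n=(n,n+1]$ for $n\ge0$. Let $Y$ and $Z$ be the Banach spaces of measurable functions $w$ and of sequences $c=(c_k)_{k\ge1}$, with values in $E$, for which
\[
\|w\|_Y^2=\sum_{n}\operatorname*{ess\,sup}_{I_n}\bigl(q_\gamma W\|w\|\bigr)^2,\qquad
\|c\|_Z^2=\sum_kW(t_k)^2\|c_k\|^2
\]
are finite. Let $X$ be the closed subspace of $Y$ formed by the functions continuous on each $(t_k,t_{k+1}]$.

Two kinds of input are treated together. A \emph{distributed input} is $\w(ds)=w(s)ds$, where either $w\in Y$, or $w$ has bounded support and $\|w\|\le C(\alpha+1/q)$. For it, $\sigma=\mu$. An \emph{impulsive input} is $\w=\sum c_k\delta_{t_k}$ with $c\in Z$. For it, $\sigma=\lambda$. In both cases write $\rho=\rho_\sigma$, $\theta\wedge\gamma=\min\{\theta,\gamma\}$ and
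\[
\widetilde\w(\theta)=\int e^{\theta s}\,\w(ds)\quad(0\le\theta\le\gamma),\qquad
a_\w(\theta)=e^{-(\theta-\gamma)_+}\rho(\theta\wedge\gamma)\,\widetilde\w(\theta\wedge\gamma).
\]
The corrected response is
\begin{equation}\label{eq:green}
\int_{s<t}T_\sigma(t-s)\,\w(ds)-\int_0^\infty e^{-\theta t}a_\w(\theta)\,d\theta .
\end{equation}
It is denoted by $\G w(t)$ in the first case and by $\Hc c(t)$ in the second. The second integral cancels in advance all modes slower than $e^{-\gamma t}$ that the input will ever excite. The continuation of $a_\w$ beyond $\gamma$ serves to keep the corresponding memory bounded.

Below, $C$ and $C_1$ depend only on $E,\mu,\nu,M,d$, while $C_\gamma$ may also depend on $\gamma$.

\begin{theorem}\label{thm:green}
Under Hypotheses \ref{hyp:1} and \ref{hyp:2}, there are linear maps $w\mapsto\Xi w$ and $c\mapsto\Xi c$ into $\B$ such that
\begin{equation}\label{eq:ident}
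\G w=K*w+K*m_{\Xi w},\qquad
\Hc c(t)=\sum_{0<t_k<t}S(t-t_k)c_k+(K*m_{\Xi c})(t),
\end{equation}
and the following hold.
\begin{enumerate}[\rm(1)]
\item $\|\G w\|_X\le C_1\gamma^{-\mu/2}\|w\|_Y$ and $\|\Xi w\|_\B\le C_\gamma\|w\|_Y$ for $w\in Y$.
\item $\|\Hc c\|_X+\|\Xi c\|_\B\le C_\gamma\|c\|_Z$ for $c\in Z$.
\item If $(h^j)$ is oscillatory and supported in a fixed $I_m$, then $\G h^j\in X$ and $\|\G h^j\|_X+\|\Xi h^j\|_\B\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The function \eqref{eq:green} is continuous on each $(t_k,t_{k+1}]$. The rest of the proof has five steps.

\textbf{Step 1: The memory.} By \eqref{eq:rho} and $\mu\le\sigma\le1$, the function $P(\theta)=e^{-(\theta-\gamma)_+}\rho(\theta\wedge\gamma)$ is locally Lipschitz, and
\[
\int_0^\infty\|P(r)\|\,dr+\theta\|P(\theta)\|+\theta^2\|P'(\theta)\|+\theta^{1-\mu}\|AP(\theta)\|\le C_\gamma
\]
for $\theta\neq\gamma$. Also $|r\wedge\gamma-\theta\wedge\gamma|\le2\gamma|r/\theta-1|$ when $|r-\theta|\le\theta/2$. Hence Lemma \ref{lem:conv} applies to $-a_\w$. It gives \eqref{eq:ident}, with
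\begin{equation}\label{eq:Xi}
\|\Xi\w\|_\B\le C_\gamma\|\widetilde\w\|_{C^{1/4}([0,\gamma],E)}\le C_\gamma\int(1+s)^{1/4}e^{\gamma s}\,\|\w\|(ds).
\end{equation}
The last inequality follows from $|e^{\theta s}-e^{rs}|\le e^{\gamma s}\min\{1,|\theta-r|s\}$. Put
\[
b_m=\int_{I_m}W(s)\,\w(ds),\qquad\beta_m=\int_{I_m}W(s)\,\|\w\|(ds).
\]
Each $I_m$ contains at most $1+1/d$ impulse times, and $\int_{I_m}q_\gamma^{-1}\le C$. Thus $\|\beta\|_{\ell^2}$ is at most $C\|w\|_Y$ or $C\|c\|_Z$, respectively. The last integral in \eqref{eq:Xi} is at most $\sum(1+m)^{-3/4}\beta_m\le C\|\beta\|_{\ell^2}$. This proves the bounds on $\Xi$.

\textbf{Step 2: The kernel.} Define
\[
\Kc(\tau)=e^{\gamma\tau}\Bigl(T_\sigma(\tau)\mathbf 1_{\tau>0}-\int_0^\gamma e^{-\theta\tau}\rho(\theta)\,d\theta\Bigr).
\]
By Lemma \ref{lem:spec},
\begin{equation}\label{eq:K}
\Kc(\tau)=\begin{cases}\ \ \int_\gamma^\infty e^{-(\theta-\gamma)\tau}\rho(\theta)\,d\theta,&\tau>0,\\[3pt]
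-\int_0^\gamma e^{-(\gamma-\theta)|\tau|}\rho(\theta)\,d\theta,&\tau\le0 .\end{cases}
\end{equation}
It follows that
\begin{equation}\label{eq:R}
\Kc(\tau)=\frac{\rho(\gamma)}{\tau}+R(\tau),\qquad\|R(\tau)\|\le\frac{C}{\gamma\tau^2}\quad(\tau\ne0).
\end{equation}
To see this, note that $\rho(\gamma)/\tau$ is obtained from \eqref{eq:K} by replacing $\rho(\theta)$ with $\rho(\gamma)$ and the lower limit $0$ with $-\infty$. For $\theta\ge\gamma/2$ one has $\|\rho(\theta)-\rho(\gamma)\|\le C\gamma^{-1}|\theta-\gamma|$, which contributes $C\gamma^{-1}\tau^{-2}$. The range $\theta<\gamma/2$ occurs only for $\tau<0$. It contributes at most $Ce^{-\gamma|\tau|/2}(\gamma+|\tau|^{-1})\le C\gamma^{-1}\tau^{-2}$.

Since $\int_\gamma^\infty e^{-\theta t}e^{\gamma-\theta}d\theta=1/W(t)$, the product of \eqref{eq:green} and $W(t)$ equals
\begin{equation}\label{eq:Phi}
\int\Phi(t,s)W(s)\,\w(ds),\qquad\Phi(t,s)=\frac{(1+t)\Kc(t-s)-\rho(\gamma)}{1+s}.
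\end{equation}

\textbf{Step 3: Distant intervals.} By \eqref{eq:R},
\[
\Phi(t,s)=\frac{\rho(\gamma)}{t-s}+\Bigl(1+\frac{t-s}{1+s}\Bigr)R(t-s).
\]
Recall that $\|\rho(\gamma)\|\le C\gamma^{-\sigma}$. For $t\in I_n$ and $s\in I_m$ with $|n-m|\ge2$, this gives
\begin{equation}\label{eq:far}
\Bigl\|\Phi(t,s)-\frac{\rho(\gamma)}{n-m}\Bigr\|\le C\gamma^{-\sigma}\Bigl(\frac1{|n-m|^2}+\frac1{(1+m)|n-m|}\Bigr).
\end{equation}
The first matrix on the right is convolution with a summable sequence, and the second is Hilbert--Schmidt. Both are bounded on $\ell^2$, and they are applied to $\beta$. The main term is $\rho(\gamma)\sum_{|n-m|\ge2}b_m/(n-m)$. It is controlled by $H(E)$, since $\|b_m\|\le\beta_m$. Thus the part $|n-m|\ge2$ of \eqref{eq:Phi} contributes at most $C\gamma^{-\sigma}\|\beta\|_{\ell^2}$ to the norm in $X$.

\textbf{Step 4: Neighbouring intervals.} If $|n-m|\le1$, then $|t-s|<2$ and $\|\Phi(t,s)\|\le3\|\Kc(t-s)\|+C\gamma^{-\sigma}$. The last term again contributes $C\gamma^{-\sigma}\|\beta\|_{\ell^2}$.

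\textbf{Case one: impulsive input.} The definition of $\Kc$ and the bound on $S$ give $q_\gamma(t)\|\Kc(t-t_k)\|\le C_\gamma$ for $|t-t_k|<2$. This completes (2).

\textbf{Case two: distributed input.} To complete (1), it suffices to show that
\begin{equation}\label{eq:near}
q_\gamma(t)\int_{s>0,\ |t-s|<2}\|\Kc(t-s)\|\,q_\gamma(s)^{-1}ds\le C\gamma^{-\mu/2}.
\end{equation}
From \eqref{eq:K} and $\|\rho(\theta)\|\le C\theta^{-\mu}$, splitting at $\gamma/2$ when $\tau<0$,
\[
\|\Kc(\tau)\|\le\begin{cases}C\min\{\tau^{\mu-1},\gamma^{-\mu}\tau^{-1}\},&\tau>0,\\
C\min\{\gamma^{1-\mu},\gamma^{-\mu}|\tau|^{-1}\},&\tau<0.\end{cases}
\]
Hence $\int_{-2}^2\|\Kc\|\le C\gamma^{-\mu}(1+\log\gamma)\le C\gamma^{-\mu/2}$. Next, $q_\gamma^{-1}\le1+\sum_{k\ge0}\chi_k$, where $\chi_k(s)=(\gamma(s-t_k))^{\lambda-1}$ for $0<s-t_k<1/\gamma$ and $\chi_k=0$ elsewhere. At most $C$ of the $\chi_k$ are nonzero somewhere on $(t-2,t+2)$. For each of them,
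\[
\int_{s>t}\|\Kc(t-s)\|\chi_k(s)\,ds\le C\gamma^{1-\mu}\int\chi_k\le C\gamma^{-\mu}.
\]
The part $s<t$ is present only if $r=\gamma(t-t_k)>0$. It is then at most
\[
C\gamma^{-\mu}\int_0^{r\wedge1}(r-y)^{\mu-1}y^{\lambda-1}dy\le C\gamma^{-\mu}(r\wedge1)^{\lambda-1}\le\frac{C\gamma^{-\mu}}{q_\gamma(t)} .
\]
This proves \eqref{eq:near}.

\textbf{Step 5: Oscillatory inputs.} Integration by parts gives $\widetilde h^j\to0$ in $C^1([0,\gamma],E)$. So $\Xi h^j\to0$, by \eqref{eq:Xi}. By \eqref{eq:ident} and Lemma \ref{lem:basic}(i), $\sup_{I_n}q_\gamma W\|\G h^j\|\to0$ for every $n$. For $n\ge m+2$, \eqref{eq:far} bounds this supremum by $(n-m)^{-1}$ times a constant independent of $j$ and $n$. Dominated convergence in $\ell^2$ gives (3).
\end{proof}

\section{Relaxed fractional impulsive systems on the half-line}

Three questions are taken up in turn.
\begin{enumerate}[(1)]
\item Can a relaxed trajectory be followed for all time by an original one?
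\item Is attractivity preserved by relaxation, and is it uniform in the control?
\item Do the two systems have the same optimal average cost, and does an ordinary control attain it?
\end{enumerate}

\subsection{Approximation of trajectories}

The following hypothesis is needed only for statements about costs.

\begin{hypothesis}${}$
\begin{itemize}
\item[$H(L)$] $\mathcal L$ is measurable in $t$, continuous in $(x,\eta)$, and Lipschitz in $x$ uniformly in $(t,\eta)$. The function $\sup_\eta|\mathcal L(\cdot,0,\eta)|$ belongs to $L^1_{\rm loc}([0,\infty))$.
\end{itemize}
\end{hypothesis}

\begin{theorem}\label{thm:main}
Assume $H(E)$, $H(A)$, $H(g)$ and $H(\phi)$. There is $\gamma_0\ge1$, and for each $\gamma\ge\gamma_0$ there is $\ell_\gamma>0$, depending otherwise only on $E,\mu,\nu,M,L,d$, such that the following holds when $\ell\le\ell_\gamma$.

Let $\bar x$ be the trajectory of $(P_r)$ with data $(x_0,\xi)$ and control $v$, and let $\epsilon>0$. Then there are a step control $u$ and a memory $\xi'\in\B$ with $\|\xi'-\xi\|_\B\le\epsilon$ such that the trajectory $x$ of $(P_o)$ with data $(x_0,\xi')$ and control $u$ satisfies
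\begin{equation}\label{eq:track}
q(t)\,\|x(t)-\bar x(t)\|\le\epsilon e^{-\gamma t}\qquad\text{for all }t>0 .
\end{equation}
Under $H(L)$ it can also be arranged that
\begin{equation}\label{eq:cost}
\sup_{T>0}|\mathcal J_T(x,u)-\mathcal J_T(\bar x,v)|\le\epsilon .
\end{equation}
In particular, every rate $\gamma>0$ is available if there are no impulses, or if the jumps do not depend on the state.
\end{theorem}

\begin{proof}
Since $q_\gamma(t_k)\ge d$, there is $C_2$ depending only on $d$ such that $\|(e(t_k))_k\|_Z\le C_2\|e\|_X$ for $e\in X$. With the constants of Theorem \ref{thm:green}, choose $\gamma_0\ge1$ and $\ell_\gamma$ so that
\begin{equation}\label{eq:choice}
2LC_1\gamma_0^{-\mu/2}\le\tfrac14,\qquad\ell_\gamma C_2C_\gamma\le\tfrac14 .
\end{equation}
Let $\delta>0$.

\textbf{Step 1: The control.} On $I_n$, approximate $v$ by step controls. The function $\|\bar x\|$ is bounded there by a multiple of $1/q$. By Lemma \ref{lem:warga} and Theorem \ref{thm:green}(3), $u$ can be chosen on $I_n$ so that
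\[
h_n=\mathbf 1_{I_n}\bigl(g(\cdot,\bar x,u)-G(\cdot,\bar x)v\bigr)\quad\text{satisfies}\quad
\|\G h_n\|_X+\|\Xi h_n\|_\B\le2^{-n-1}\delta .
\]
This defines a step control on $(0,\infty)$. Put $h=\sum h_n$, $e_*=\sum\G h_n$ and $\xi_*=\sum\Xi h_n$. Then $\|e_*\|_X+\|\xi_*\|_\B\le\delta$. For each $t$ only finitely many of the $(K*h_n)(t)$ are nonzero. So \eqref{eq:ident} gives
\begin{equation}\label{eq:estar}
e_*=K*h+K*m_{\xi_*}.
\end{equation}

\textbf{Step 2: The fixed point.} For $e\in X$ define
\begin{align*}
f(e)(t)&=g(t,\bar x(t)+e(t),u(t))-g(t,\bar x(t),u(t)),\\
c(e)_k&=\phi_k(\bar x(t_k)+e(t_k))-\phi_k(\bar x(t_k)).
\end{align*}
The maps $f:X\to Y$ and $c:X\to Z$ vanish at zero and have Lipschitz constants at most $L$ and $\ell C_2$. By Theorem \ref{thm:green} and \eqref{eq:choice},
\[
e\mapsto e_*+\G f(e)+\Hc c(e)
\]
is a contraction of $X$ with constant $1/2$. Its fixed point $e$ satisfies $\|e\|_X\le2\delta$.

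\textbf{Step 3: The trajectory.} Put $x=\bar x+e$ and $\xi'=\xi+\xi_*+\Xi f(e)+\Xi c(e)$. By \eqref{eq:ident} and \eqref{eq:estar},
\[
e(t)=(K*m_{\xi'-\xi})(t)+\sum_{0<t_k<t}S(t-t_k)c(e)_k+\bigl(K*(h+f(e))\bigr)(t).
\]
Here $h+f(e)=g(\cdot,x,u)-G(\cdot,\bar x)v$. Adding equation \eqref{eq:mild} for $\bar x$ shows that $x$ is the trajectory of $(P_o)$ with data $(x_0,\xi')$ and control $u$. Moreover $q(t)\|e(t)\|\le2\delta e^{-\gamma t}$, and $\|\xi'-\xi\|_\B$ is at most a fixed multiple of $\delta$. Taking $\delta$ small proves \eqref{eq:track}.

Under $H(L)$, Lemma \ref{lem:warga} allows one more requirement in Step 1: the costs of $(\bar x,u)$ and $(\bar x,v)$ over any subinterval of $I_n$ differ by at most $2^{-n-1}\delta$. Since $\int_0^\infty\|e\|\,dt\le C\delta$ and $\mathcal L$ is Lipschitz in $x$, \eqref{eq:cost} follows for small $\delta$.
\end{proof}

The argument also covers differential inclusions, which are the setting of \cite{ISW}.

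\begin{corollary}\label{cor:incl}
Assume $H(E)$, $H(A)$ and $H(\phi)$, with $\gamma\ge\gamma_0$ and $\ell\le\ell_\gamma$. Let $F(t,x)\subset E$ be nonempty and closed, measurable in $t$, and $L$-Lipschitz in $x$ for the Hausdorff distance. Suppose that $\|y\|\le\alpha(t)$ for $y\in F(t,0)$, with $\alpha$ as in $H(g)$. Let $\bar x$ solve \eqref{eq:mild} with data $(x_0,\xi)$ and a measurable $\bar w(t)\in\overline{\rm co}\,F(t,\bar x(t))$. Then for each $\epsilon>0$ there is a solution $x$ of \eqref{eq:mild}, with $w(t)\in F(t,x(t))$ a.e.\ and data $(x_0,\xi')$, such that $\|\xi'-\xi\|_\B\le\epsilon$ and \eqref{eq:track} holds.
\end{corollary}

\begin{proof}
On a bounded interval, the Aumann integrals of an integrably bounded measurable multifunction with closed values and of its closed convex hull have the same closure \cite{HU}. Apply this on fine partitions of $I_n$. It gives selections of $F(\cdot,\bar x)$ whose differences from $\bar w$ form an oscillatory sequence. So Step 1 can be carried out with $h=w_0-\bar w$, for a selection $w_0$ of $F(\cdot,\bar x)$.

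Step 2 is replaced by Filippov's iteration. Start from $e_0=0$ and $f_0=0$, and put $e_{j+1}=e_*+\G f_j+\Hc c(e_j)$. By measurable selection, choose $f_{j+1}$ with
\[
w_0+f_{j+1}\in F(\cdot,\bar x+e_{j+1}),\qquad\|f_{j+1}(t)-f_j(t)\|\le2L\|e_{j+1}(t)-e_j(t)\|
\]
almost everywhere. By \eqref{eq:choice}, $\|e_{j+1}-e_j\|_X\le2^{-j}\delta$. Thus $e_j\to e$ in $X$ and $f_j\to f$ in $Y$, with $\|e\|_X\le2\delta$ and $\|f\|_Y\le4L\delta$. Since $F$ has closed values, $w_0+f\in F(\cdot,\bar x+e)$ a.e. Step 3 is unchanged.
\end{proof}

\subsection{Attractivity and its uniformity}

Suppose that there are no impulses and that $g(t,0,\eta)=0$. The origin is called \emph{uniformly stable}, in the sense of Volterra equations, if for every $\epsilon>0$ there is $\delta>0$ with the following property. For all $\tau\ge0$, all step controls $u$ and all continuous $f$ with $\sup\|f\|\le\delta$, the solution of
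\begin{equation}\label{eq:volt}
y(t)=f(t)+\int_0^tK(t-s)g(\tau+s,y(s),u(s))\,ds
\end{equation}
satisfies $\sup\|y\|\le\epsilon$. The second part of the next theorem is a fractional counterpart of the theorem of Sontag and Wang \cite{SW}.

\begin{theorem}\label{thm:stab}
Let the assumptions of Theorem \ref{thm:main} hold with $\ell\le\ell_{\gamma_0}$, and let $O\subset E\times\B$ be open. Suppose that $q(t)x(t)\to0$ as $t\to\infty$ for every trajectory with data in $O$ and a step control.
\begin{enumerate}[\rm(1)]
\item The same is true for every relaxed trajectory with data in $O$.
\item Suppose also that there are no impulses, that $g(t,0,\eta)=0$, and that the origin is uniformly stable. Then the convergence is uniform over all relaxed controls and all data in any compact subset of $O$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) This follows from \eqref{eq:track}, with $\epsilon$ so small that $(x_0,\xi')\in O$.

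(2) Fix $\epsilon>0$ and the corresponding $\delta$. By Lemmas \ref{lem:warga} and \ref{lem:basic}, the stability property extends to relaxed controls. Let $x$ be a relaxed trajectory with data in $O$, and let $\tau\ge1$. Then $x(\tau+\cdot)$ solves the relaxed form of \eqref{eq:volt}. By Lemma \ref{lem:spec}, its free term is bounded by
\[
\Theta_\tau(x_0,\xi,v)=\omega(\tau)(\|x_0\|+\|\xi\|_\B)+L\int_0^\tau\kappa(\tau-s)\|x(s)\|\,ds,
\]
where $\omega$ is a fixed function that tends to zero. By (1), $\Theta_\tau\to0$ pointwise as $\tau\to\infty$. By Lemma \ref{lem:basic}, each $\Theta_\tau$ is continuous. Let $O_1\subset O$ be compact. The open sets $\{\Theta_\tau<\delta\}$ cover the compact set $O_1\times\mathcal R((0,\infty))$, so finitely many suffice. Beyond the largest of the corresponding times $\tau$, all these trajectories satisfy $\|x(t)\|\le\epsilon$.
\end{proof}

\subsection{Existence and comparison of optimal controls}

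On a bounded interval the relaxed minimum is usually not attained by an ordinary control. For the average cost the situation is different.

\begin{theorem}\label{thm:opt}
Let the assumptions of Theorem \ref{thm:main} hold with $\ell\le\ell_{\gamma_0}$, and assume $H(L)$.
\begin{enumerate}[\rm(1)]
\item For every open set $O\subset E\times\B$ of initial data, $\mathcal J$ takes the same set of values on the original and on the relaxed pairs. In particular $m_o(O)=m_r(O)$, and one infimum is attained if and only if the other is.
\item Suppose that there are no impulses, that $g$ and $\mathcal L$ do not depend on $t$, that $g$ is bounded, and that $A$ has compact resolvent. Then $m_o(E\times\B)$ is attained by a step control. No convexity is required.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (1) follows from \eqref{eq:cost}. For (2) it is therefore enough to find a relaxed minimizer. This is done by the classical Krylov--Bogolyubov argument.

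\textbf{Step 1: A compact flow.} For bounded measurable $w:\R\to E$ put $(K\star w)(t)=\int_0^\infty K(s)w(t-s)\,ds$. Let $\mathcal X$ be the closure of $\{K\star w:\|w\|_\infty\le\sup\|g\|\}$ under locally uniform convergence. By Lemma \ref{lem:spec}, $K$ is a limit in $L^1$ of simple functions whose values are compact operators. So the elements of $\mathcal X$ take values in one compact set. They are equicontinuous, by the continuity of translation in $L^1$. Hence $\mathcal X\times\mathcal R(\R)$ is compact and metrizable, and the time shifts form a continuous flow on it. By Lemma \ref{lem:warga}, the functions $\mathcal J_1(x,v)$ and
\[
D(x,v)=\bigl\|x(0)-\bigl(K\star G(x)v\bigr)(0)\bigr\|
\]
are continuous on this space. Let $\mathcal P$ be the compact set of invariant probability measures $P$ with $\int D\,dP=0$.

\textbf{Step 2: A minimizer on the whole line.} Let $(x,v)$ be any relaxed pair on $(0,\infty)$. Extend $v$ arbitrarily to $\R$, and put $y=K\star(\mathbf 1_{t>0}G(x)v)\in\mathcal X$. By Lemma \ref{lem:spec}, $x(t)-y(t)\to0$. Consequently $D$ tends to zero along the forward orbit of $(y,v)$. Take the time averages of this orbit along a sequence that realizes the lower limit in $\mathcal J(x,v)$. Any limit point $P$ belongs to $\mathcal P$ and satisfies $\int\mathcal J_1\,dP=\mathcal J(x,v)$. Thus
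\[
m_*=\min_{P\in\mathcal P}\int\mathcal J_1\,dP\le m_r(E\times\B).
\]
The function $D$ vanishes on the support of a minimizing measure, and this support is invariant. By Birkhoff's theorem, it contains a pair $(x,v)$ whose average cost converges to a number at most $m_*$. This pair satisfies $x=K\star w$ on $\R$, with $w=G(x)v$.

\textbf{Step 3: Its initial memory.} It remains to show that the restriction of $x$ to $(0,\infty)$ is the trajectory with data $x_0=0$ and $\xi(\theta)=\theta\int_{-\infty}^0e^{\theta s}x(s)\,ds$. This amounts to
\begin{equation}\label{eq:past}
\int_0^\infty K(t+\tau)w(-\tau)\,d\tau=(K*m_\xi)(t).
\end{equation}
Put $N_\tau(\theta)=\theta\int_0^\tau e^{-\theta(\tau-r)}K(r)\,dr$. Then $\xi(\theta)=\int_0^\infty N_\tau(\theta)w(-\tau)\,d\tau$ and $\int_0^\infty\|N_\tau(\theta)\|\,d\tau\le\|\kappa\|_{L^1}$. For each $s>0$ and almost every $\tau$,
\[
\int_0^\infty e^{-st}K(t+\tau)\,dt=\widehat K(s)\,c_\mu\int_0^\infty\frac{\theta^{\mu-1}N_\tau(\theta)}{s+\theta}\,d\theta .
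\]
Indeed, the Laplace transforms of the two sides in $\tau$, at a positive $r\ne s$, are
\[
\frac{\widehat K(r)-\widehat K(s)}{s-r}\qquad\text{and}\qquad\frac{s^\mu-r^\mu}{s-r}\,\widehat K(s)\widehat K(r),
\]
and these agree by the resolvent identity. Applying both sides to $w(-\tau)$ and integrating in $\tau$ gives the Laplace transform of \eqref{eq:past}.
\end{proof}

\section{Illustration}

Let $\Omega\subset\R^N$ be any bounded open set, $b\in L^2(\Omega)$ and $\beta\in\R$. Consider, with Dirichlet boundary conditions and $u(t)\in\{-1,1\}$,
\[
D^{\mu,\nu}_{0+}x=\nabla^2x+\beta\sin x+u(t)b+m_\xi(t),\qquad
\Delta I^{1-\lambda}_{0+}x(k)=\ell\,|x(k^-)|,\quad k=1,2,\dots
\]
Hypotheses \ref{hyp:1} and \ref{hyp:2} hold in $E=L^2(\Omega)$. So Theorem \ref{thm:main} applies for every $\beta$ when $\ell$ is small, however unstable the relaxed trajectory may be. For $\ell=0$, Theorem \ref{thm:opt}(2) gives a bang-bang minimizer of the average of $\|x(t)-x_*\|$ with free initial data, for any target $x_*\in E$.

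The next theorem marks the limits of Theorem \ref{thm:main}. For $\mu=1$ the system is the classical evolution equation, with no memory term.

\begin{theorem}\label{thm:sharp}
Let $0\le\nu\le1$. In each case below there is a system without impulses in a separable Hilbert space, with $\Lambda=\{-1,1\}$ and satisfying $H(g)$, for which $\bar x=0$ is a relaxed trajectory with zero data and the stated properties hold.
\begin{enumerate}[\rm(1)]
\item Let $1/2\le\mu<1$. The operator $A$ generates a contraction semigroup and satisfies the estimate of $H(A)$ in every sector $|\arg z|\le\vartheta$ with $\vartheta<\pi\mu$. Every original trajectory, for any $(x_0,\xi)$, is unbounded on $[1,\infty)$.
\item Let $\mu=1$. The operator $A$ is self-adjoint and negative definite, with compact resolvent. Every original trajectory, for any $x_0$, is unbounded on $[1,\infty)$.
\item Let $0<\mu<1$. The space is $\R^6$ and $H(A)$ holds. Every original trajectory with $\xi=0$, for any $x_0$, is unbounded on $[1,\infty)$.
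\item Let $0<\mu<1$. The space is $\R^2$ and $H(A)$ holds. No original trajectory, for any $(x_0,\xi)$, is $O(e^{-\gamma t})$ for all $\gamma$ as $t\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $D=D^{\mu,\nu}_{0+}$, and write $m,m_1$ for the components of $m_\xi$. In each example the first equation is the scalar equation $Dy=u+m$, and the others are driven by
\[
\psi(t)=\mathbf 1_{(0,1)}(t)\,|y(t)| .
\]
On finite-dimensional components $A=-I$, and the remaining terms are put in $g$, as in Remark \ref{rem:scope}. Zero data and $v=\frac12(\delta_{-1}+\delta_1)$ give $\bar x=0$. The initial datum of the component $y_j$ is called $a_j$.

For an ordinary control, $\psi$ is not identically zero. This is clear when $\mu=1$. For $\mu<1$, suppose that $y=0$ on $(0,1)$. If $\lambda<1$, the initial datum of $y$ must vanish; if $\lambda=1$, it can be absorbed in the memory. Then $u=-m$ a.e.\ on $(0,1)$, so $m^2=1$ there. This is impossible, since $m$ is analytic on $(0,\infty)$ and tends to zero. It follows that $\widehat\psi$ is entire and, for some $c>0$,
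\begin{equation}\label{eq:psi}
\operatorname{Re}\widehat\psi(-r+i\delta)\ge ce^{cr}\qquad(r\ge0,\ 0\le\delta\le1).
\end{equation}

(1) Let $\Sigma=\{\zeta\neq0:\pi\mu<|\arg\zeta|\le\pi\}$, an open sector in the left half-plane. Let $E_1$ be the Bergman space of square-integrable holomorphic functions on $\Sigma$ that are real on the negative axis. On $E_1$ let $A$ be multiplication by $\zeta-1$. It generates a contraction semigroup. The required estimates follow from $\|(z-A)^{-1}\|\le1/\operatorname{dist}(z+1,\Sigma)$. With $b(\zeta)=(1-\zeta)^{-2}$, consider
\[
Dy_1=Ay_1+2y_1+\psi b+m_1 .
\]
Suppose that $y_1$ is bounded on $[1,\infty)$. For $s>0$ the Laplace transform gives
\[
(s^\mu-1-\zeta)\,\widehat y_1(s)(\zeta)=\bigl[s^{\mu-\lambda}a_1+\widehat m_1(s)+\widehat\psi(s)b\bigr](\zeta).
\]
Evaluation at $\zeta=s^\mu-1$ yields, for $0<s<1$,
\begin{equation}\label{eq:obstr}
\bigl[s^{\mu-\lambda}a_1+\widehat m_1(s)+\widehat\psi(s)b\bigr](s^\mu-1)=0 .
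\end{equation}
The left side is holomorphic on $\{s\notin(-\infty,0]:s^\mu-1\in\Sigma\}$. This set is connected, because its image under $s^\mu$ is $\{\tau+re^{\pm i\pi\mu}:0<\tau<1,\ r\ge0\}$. So \eqref{eq:obstr} holds throughout the set.

Take $s=-r+i$ with $r\to\infty$. Then $s^\mu-r^\mu e^{i\pi\mu}\to0$. Hence $s^\mu-1$ eventually lies in $\Sigma$, at a distance from the boundary that is bounded below. Evaluation at these points is uniformly bounded on the Bergman space. Also
\[
\|\widehat m_1(s)\|\le c_\mu\|\xi\|_\B\int_0^\infty\frac{\theta^{\mu-1}}{|\theta-r+i|}\,d\theta
\]
stays bounded. Thus \eqref{eq:obstr} gives $\widehat\psi(-r+i)=O(r^{2\mu})$, contrary to \eqref{eq:psi}.

(2) The construction exchanges neighbouring modes, a device taken from \cite{EKZ}. By the four-square theorem, the Laplacian on $(\R/2\pi\mathbb Z)^4$ has orthonormal real eigenfunctions $e_k$ with $\nabla^2e_k=-ke_k$ for $k=0,1,\dots$. Take $A=\nabla^2-1$ on this component, put $b=\sum e_k/(k+1)$, and consider
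\[
y_1'=\nabla^2y_1+B(t)y_1+\psi b .
\]
Here $B=0$ on $I_0$. On each later $I_n$, $B$ equals either $B_*=\langle\cdot,e_0\rangle e_0$ or one of the operators $B_j$ defined by
\[
B_je_j=\tfrac\pi2e_{j+1},\qquad B_je_{j+1}=e_{j+1}-\tfrac\pi2e_j,\qquad B_j=0\ \text{on }\{e_j,e_{j+1}\}^\perp .
\]
So $\|B(t)\|\le3$. A unit step with $B_j$ exchanges the lines $\R e_j$ and $\R e_{j+1}$. A unit step with $B_*$ multiplies $e_0$ by $\exp(1)$. Each step preserves the remaining lines $\R e_k$ and the orthogonal complement of all the $e_k$. Hence the evolution from time $1$ to any integer time permutes the $e_k$, with nonzero weights.

Let $(k_n)$ be a sequence that contains each index infinitely often. At stage $n$, move the image of $e_{k_n}$ to $\R e_0$ by finitely many exchanges. Then use $B_*$, at least once, until the norm of this image exceeds $n$. At the end of the stage, $\|y_1(t)\|\ge n|\langle y_1(1),e_{k_n}\rangle|$. A bounded trajectory must therefore have $\langle y_1(1),e_k\rangle=0$ for all $k$. This means that
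\[
\langle a_1,e_k\rangle=-\widehat\psi(-k)/(k+1),
\]
which is unbounded by \eqref{eq:psi}. That is impossible.

(3) Let $\omega=e^{i\pi\mu/2}$. With $y_1\in\R$ and $y_2,y_3\in\mathbb C$, consider
\[
Dy_1=\psi,\qquad Dy_2=\omega y_2+e^{it}y_1,\qquad Dy_3=\omega y_3+y_2 .
\]
Suppose that the trajectory is bounded on $[1,\infty)$, and let $s=i+\delta$ with $\delta\downarrow0$. Then
\[
(s^\mu-\omega)\widehat y_3(s)=s^{\mu-\lambda}a_3+\widehat y_2(s),\qquad
(s^\mu-\omega)\widehat y_2(s)=s^{\mu-\lambda}a_2+\widehat y_1(\delta).
\]
Since $s^\mu-\omega=O(\delta)$ and $\widehat y_3(s)=O(1/\delta)$, the first identity gives $\widehat y_2(s)=O(1)$. The second then gives $\widehat y_1(\delta)=\text{const}+O(\delta)$. On the other hand,
\[
\widehat y_1(\delta)=a_1\delta^{-\lambda}+\widehat\psi(0)\delta^{-\mu}+\widehat\psi\,'(0)\delta^{1-\mu}+O(\delta^{2-\mu}),
\]
with $\widehat\psi(0)>0>\widehat\psi\,'(0)$. This is bounded only if $\lambda=\mu$ and $a_1=-\widehat\psi(0)$. In that case the term $\delta^{1-\mu}$ gives a contradiction.

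(4) Consider the scalar equation $Dy_1=\psi+m_1$. If $y_1$ decays faster than every exponential, then $\widehat y_1$ is entire and real on $\R$. Off $(-\infty,0]$ it satisfies
\[
s^\mu\widehat y_1(s)=\widehat\psi(s)+s^{\mu-\lambda}a_1+\widehat m_1(s).
\]
Put $s=-\tau+i\delta$ and integrate over $\tau\in[r,r+1]$, where $r\ge3$ and $0<\delta<1$. The integral $\int_r^{r+1}(\theta-\tau+i\delta)^{-1}d\tau$ is bounded by $2/|\theta-r|$ if $|\theta-r|>2$, and otherwise by
\[
C\bigl(1+\bigl|\log|\theta-r|\bigr|+\bigl|\log|\theta-r-1|\bigr|\bigr).
\]
So the last two terms contribute $O(1)$, uniformly in $r$ and $\delta$. Letting $\delta\downarrow0$ gives
\[
e^{i\pi\mu}\int_r^{r+1}\tau^\mu\,\widehat y_1(-\tau)\,d\tau=\int_r^{r+1}\widehat\psi(-\tau)\,d\tau+O(1).
\]
Both integrals are real and $\sin\pi\mu\ne0$, so both are bounded. This contradicts \eqref{eq:psi}.
\end{proof}

\section{Concluding remarks}

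Under Hypotheses \ref{hyp:1} and \ref{hyp:2}, with separated impulses of small Lipschitz constant, every relaxed trajectory is exponentially asymptotic to an original one whose initial memory is arbitrarily close. Theorem \ref{thm:main}, Remark \ref{rem:scope} and parts (1) and (2) of Theorem \ref{thm:sharp} prove the thresholds (a) and (b) stated in the Introduction. Parts (3) and (4) show that the memory has to be perturbed in general, and that the arbitrary tolerance available for ordinary differential inclusions is lost.

Three matters are not settled here. The first is whether $H(E)$ can be removed. The second is the best bound on the Lipschitz constant of the impulses. The third is whether a uniform, non-decaying approximation can be obtained with memories generated by a bounded past; the perturbation constructed above lies in $\B$ and is not claimed to be of that form.

\end{document}
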